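# Structured Sparse Recovery at the $\ell_{2,0}$ Limit: A Polynomial-Time Framework for Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Non-convex surrogates are used to narrow the gap between $\ell_{2,1}$ and $\ell_{2,0}$ minimization, but their solvers are only guaranteed to reach stationary points. We prove that for Gaussian measurements and long blocks the whole gap can be closed in polynomial time. Consider signals with $n$ blocks of length $d$, at most $k$ of them non-zero. To recover all such signals, $\ell_{2,0}$ minimization needs $2kd$ measurements, while $\ell_{2,1}$ minimization needs about $4kd(1-k/n)$. Our algorithm succeeds with exactly $2kd$ measurements when $d$ exceeds a fixed power of $n$. With $(1+\eta)kd$ measurements and polynomial block length, it stably lists all sparse solutions. For a large constant block length and proportional sparsity, $(3+\eta)kd$ measurements suffice, and $2kd$ suffice when $k/n>1/3$. The signal and the noise may be chosen with knowledge of the matrix.

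**Index Terms**—Structured sparsity, non-convex surrogate, uniform recovery, list recovery, Gaussian matrices

## 1 Introduction

In many estimation problems the unknowns come in groups, and only a few groups are active. Let $x\in\mathbb R^{nd}$ consist of $n$ blocks of length $d$, and let $\|x\|_{2,0}$ count its non-zero blocks. Given $y=Ax$, the natural estimator is

$$\min_z\ \|z\|_{2,0}\quad\text{s.t.}\quad Az=y.\tag{1}$$

If $A$ is Gaussian with $M$ rows and $2k\le n$, then (1) recovers every signal with $\|x\|_{2,0}\le k$ if and only if $M\ge 2kd$. With fewer rows, two such signals have the same measurements. The obvious way to solve (1) examines $\binom nk$ supports.

The usual remedy is the convex surrogate $\|z\|_{2,1}$, the sum of the Euclidean norms of the blocks. Its uniform recovery guarantees were established in [2], [3]. For long blocks it needs about $4kd(1-k/n)$ measurements, which is up to twice what (1) needs. This loss persists however large $d$ is.

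Zhang et al. [1] address the gap between the two norms with a family of non-convex surrogates. They solve the associated proximal problem globally and report better recovery in experiments. For a general data-fitting term, however, their guarantee is that limit points are stationary. Recovery theorems such as [4] concern global minimizers of the surrogate, which these solvers are not known to find.

Efficient methods are known to reach the information limit in two other settings. Message passing with James–Stein shrinkage does so for long blocks when the signal is independent of $A$ [5], [6]. Algebraic decoding does so when $A$ can be designed [7]. For a Gaussian matrix and all signals at once, the best published polynomial-time guarantee that we know is that of $\ell_{2,1}$ minimization. The scalar form of the question of improving on it is raised in [8].

We therefore ask how much of the gap an efficient algorithm can close. Our contributions are as follows.

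- First, when $d$ is polynomially large in $n$, we close all of it. We solve (1) in polynomial time for every $k$-sparse signal with $M=2kd$. For $M\ge(1+\eta)kd$, where solutions need not be unique, we approximate all of them.
- Second, when $k/n$ is a constant larger than $1/3$, we reach $M=2kd$ with constant block length.
- Third, for every constant ratio $k/n$, we show that $(3+\eta)kd$ measurements suffice with constant block length. For very sparse signals this replaces the constant 4 by 3.

Several ingredients have precedents. Lemma 3 is a Euclidean analogue of the subspace design property used in list decoding [9], [10]. Its proof uses a free-probability bound in the spirit of [11], together with the comparison theorem of [12]. Choosing a minimum-norm point of a relaxation, so that it correlates with every solution, follows [13], [14]. Lemma 2 is the potential argument of weak regularity [15], which was applied to decoding in [16]. Section 4.3 draws on Forster's rescaling [17] and on the idea behind the Kantorovich inequality.

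Section 2 states the results. Section 3 reduces them to a local problem, which Section 4 solves in three regimes. Section 5 compares the results with surrogate minimization, and Section 6 concludes.

## 2 Problem Formulation

Let $N=nd$. The matrix $A\in\mathbb R^{M\times N}$, with $M\le N$, has independent $\mathcal N(0,1/M)$ entries. Put $m=M/d$ and $K=\ker A$.

For $v\in\mathbb R^N$, we write $v_i$ for its $i$-th block, $|v_i|$ for the Euclidean norm of that block, and $\|v\|$ for the Euclidean norm of $v$. The vector $v_S$ keeps the blocks in $S$ and is zero elsewhere. For matrices, $\|\cdot\|$ is the operator norm and $\operatorname{Diag}(\cdot)$ keeps the diagonal $d\times d$ blocks. We call $x$ *$k$-sparse* if $\|x\|_{2,0}\le k$, and we assume $k\ge2$. The set to be recovered is

$$\mathcal X(\tau)=\{x:\ \|x\|_{2,0}\le k,\ \|Ax-y\|\le\tau\}.$$

Running time counts real arithmetic operations, with symmetric eigendecomposition treated as a polynomial-time primitive.

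**Theorem 1.** *Consider one of the following regimes, where $C$ is a sufficiently large constant.*

*(a) $M\ge(1+\eta)kd$ and $d\ge n^C$. Here $0<\eta\le1$ and $C=C(\eta)$.*

*(b) $k\le\epsilon n$, $M\ge\delta N$ and $n,d\ge C$. Here $4\epsilon/(1+3\epsilon)<\delta<1$ and $C=C(\epsilon,\delta)$.*

*(c) As in (b), but with $3\epsilon<\delta<1$.*

*There is a deterministic algorithm for which the following holds with probability at least $1-e^{-n}$ over $A$. For every $y$ and every $\tau>0$, it returns a list of at most $C$ vectors, all $k$-sparse, such that each $x\in\mathcal X(\tau)$ is within $C\tau$ of one of them. Its running time is polynomial in $N$ and $\log(2+\|y\|/\tau)$.*

**Corollary 1.** *Suppose in addition that $M\ge2kd$. With the same probability, every non-zero $k$-sparse $x$ is recovered exactly from $Ax$ in time polynomial in $N$ and $\log(\|x\|/x_{\min})$. Here $x_{\min}$ is the smallest non-zero block norm of $x$.*

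**Proof.** Run the algorithm with $\tau=2^{-t}\|y\|$ for $t=1,2,\dots$. Solve least squares on the support of each listed vector, and stop at an exact fit. Once $C\tau<x_{\min}$, one of these supports contains that of $x$. Almost surely any $2kd$ columns of $A$ are independent, so an exact fit equals $x$. □

Taking $\eta=1$ in (a) gives the optimal number $M=2kd$ with an absolute exponent $C$. Regime (b) includes $M=2kd$ when $k/n$ is a constant in $(1/3,1/2)$. Table 1 summarizes the comparison.

**TABLE 1. Limiting Values of $M/(kd)$ for Recovery of All $k$-Sparse Signals**

| $k/n$ | $\ell_{2,1}$, $d\to\infty$ | This paper, large constant $d$ | This paper, $d\ge n^C$ | Necessary |
|---|---|---|---|---|
| $\to0$ | 4 | 3 | 2 | 2 |
| $0.2$ | 3.2 | 2.5 | 2 | 2 |
| $1/3$ | 2.67 | 2 | 2 | 2 |
| $0.4$ | 2.4 | 2 | 2 | 2 |

We use four published results. The constants $c_0,C_0>0$ in them are absolute.

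- **F1** [18]. Let $q\le p$. With probability at least $1-2e^{-t^2/2}$, all singular values of a $p\times q$ standard Gaussian matrix are within $\sqrt q+t$ of $\sqrt p$.
- **F2** [19]. Let $T$ be a closed subset of the unit sphere and let $g$ be standard Gaussian. Suppose $\mathbb E\sup_{v\in T}\langle g,v\rangle\le\sqrt s-1-t$ with $t>0$. Then a uniformly random subspace of codimension $s$ meets $T$ with probability at most $3.5e^{-t^2/18}$.
- **F3** [20, Thm. 5.17]. If $f$ is $\Lambda$-Lipschitz on $SO(N)$ in the Frobenius norm, then $\Pr(f\le\mathbb Ef-t)\le e^{-c_0Nt^2/\Lambda^2}$ under Haar measure.
- **F4** [12, Thm. 2.10]. Let $X=X_0+\sum_jg_jX_j$, with symmetric $p\times p$ matrices $X_j$ and independent standard Gaussians $g_j$. Let $X_{\rm free}=X_0\otimes1+\sum_jX_j\otimes s_j$, where $(s_j)$ is a free semicircular family. Put $\sigma^2=\|\sum_{j\ge1}X_j^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within $C_0(\sqrt{\sigma v}\log^{3/4}p+vt)$ of the spectrum of $X_{\rm free}$.

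In (b) and (c) we may assume $M=\lceil\delta N\rceil$ and $k=\lfloor\epsilon n\rfloor$. Indeed, extra rows can be discarded, and keeping the $k$ largest blocks of a vector at most doubles its distance to any $k$-sparse vector. In these regimes put $\eta=\min(1,\delta/\epsilon-1)$.

In all regimes put $a=\eta/10$ and $L=\lceil2/\eta\rceil$. By F1 and a union bound over supports, with probability at least $1-e^{-3n}$,

$$a\|v\|\le\|Av\|\le2\|v\|\qquad\text{whenever }\|v\|_{2,0}\le(1+1/L)k.\tag{2}$$

We assume (2) from now on. It implies $\|A\|\le2\sqrt n$, and $\|Av\|\le3\|v\|$ for $2k$-sparse $v$.

## 3 A Recovery Framework for Structured Sparsity

The framework maintains a few balls that cover $\mathcal X(\tau)$ and repeatedly halves their radius. It needs one subroutine.

**Definition 1.** A *local step* with accuracy $\theta$ and tolerance $\gamma\le\theta$ takes $y$, a $k$-sparse centre $x^0$ and a radius $r>0$. It returns a bounded number of candidates. Every $x\in\mathcal X(\gamma r)$ with $\|x-x^0\|\le r$ must be within $\theta r$ of a candidate.

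**Proposition 1.** *Fix a regime and $\theta\in(0,1)$. If $C$ is large enough, depending also on $\theta$, then with probability at least $1-e^{-3n}$ there is a polynomial-time local step with accuracy $\theta$. Its tolerance and its number of candidates depend only on $\theta$ and the parameters of the regime.*

Section 4 proves this proposition. We first deduce Theorem 1, which uses it for two values of $\theta$.

### 3.1 Size of the Solution Set

**Lemma 1.** *There are constants $\gamma_1,C_1>0$ such that, for all $y$ and $\rho>0$, every $\rho$-separated subset of $\mathcal X(\gamma_1\rho)$ has at most $C_1$ elements.*

**Proof.** Take a local step with accuracy $\theta_1=a/(20\sqrt L)$, tolerance $\gamma_1$ and at most $C_2$ candidates. It splits any subset of $\mathcal X(\gamma_1\rho)$ of diameter $\Delta\ge\rho$ into at most $C_2$ parts of diameter at most $2\theta_1\Delta$.

Suppose a separated set has more than $C_2^L$ elements. Repeatedly passing to the largest part gives sets $\mathcal L_0\supset\dots\supset\mathcal L_L$, each with at least two elements. Their diameters satisfy $\rho\le\Delta_{j+1}\le2\theta_1\Delta_j$. Choose $x^L\in\mathcal L_L$, and for $j<L$ choose $x^j\in\mathcal L_j$ with $\|x^j-x^L\|\ge\Delta_j/2$.

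Let $S_j$ be the support of $x^j$, and let $I_j=\bigcap_{l\ge j}S_l$. The sets $I_j$ increase and have size at most $k$. Hence some $j<L$ has $|I_{j+1}\setminus I_j|\le k/L$, and $T=S_j\cup I_{j+1}$ has size at most $k+k/L$.

Put $v=x^j-x^L$. If $i\notin T$, then $x^j_i=0$ and $x^l_i=0$ for some $l>j$, so $v_i=(x^l-x^L)_i$. Thus $v_{T^c}$ is supported in $S_L$ and has norm at most $\sqrt L\Delta_{j+1}$. By (2),

$$a(\|v\|-\|v_{T^c}\|)\le\|Av_T\|\le2\gamma_1\Delta_j+2\|v_{T^c}\|.$$

Dividing by $\Delta_j$ gives $a/2\le8\sqrt L\,\theta_1$, a contradiction. □

### 3.2 The Algorithm and Its Convergence

Take a local step with accuracy $\theta=\gamma_1/28$, and let $\gamma$ be its tolerance.

**Algorithm 1. List Recovery**

**Input:** $A,y,k,\tau$. Set $\mathcal L=\{0\}$ and $r=(\|y\|+\tau)/a$.

While $\gamma r\ge\tau$:

1. Run the local step with radius $r$ at each centre in $\mathcal L$.
2. Keep the $k$ largest blocks of each candidate, and discard results outside $\mathcal X(7\theta r)$.
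3. Let $\mathcal L$ be a maximal $r/4$-separated subset of the remaining vectors, and halve $r$.

**Output:** $\mathcal L$.

**Proof of Theorem 1.** We show that each $x\in\mathcal X(\tau)$ stays within $r$ of $\mathcal L$. This holds initially by (2). In each round, some thresholded candidate is within $2\theta r$ of $x$. Its residual is at most $6\theta r+\tau\le7\theta r$, so it is kept. The new list is therefore within $2\theta r+r/4\le r/2$ of $x$.

Since $7\theta r=\gamma_1r/4$, Lemma 1 gives $|\mathcal L|\le C_1$. The loop ends after $O(\log(2+\|y\|/\tau))$ rounds, with $r<\tau/\gamma$. □

### 3.3 A Branching Scheme

Each local step searches for an unknown point in a closed convex set $\mathcal C$. A subroutine assigns to each $p\in\mathcal C$ one candidate and a bounded number of unit vectors, called *tests*. Given a root $p_0\in\mathcal C$ and a step size $\beta$, form a tree of depth $\lceil\beta^{-2}\rceil$. The children of $p$ are the projections onto $\mathcal C$ of $p\pm\beta f$, where $f$ runs over the tests of $p$. The local step returns the candidates of all nodes.

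**Lemma 2.** *If $p^*\in\mathcal C$ and $\|p_0-p^*\|\le1$, then some node $p$ satisfies $\|p-p^*\|\le1$ and $|\langle f,p-p^*\rangle|\le\beta$ for all its tests $f$.*

**Proof.** If a test violates the bound, one child reduces the squared distance to $p^*$ by more than $\beta^2$. This cannot happen $\lceil\beta^{-2}\rceil$ times in succession. □

We call such a node *calibrated*. It remains to choose tests so that the candidate at a calibrated node is close to $x$.

## 4 Three Constructions of the Local Step

Rescale so that $r=1$. Fix $x\in\mathcal X(\gamma)$ with $\|x-x^0\|\le1$, and let $S$ be a set of $k$ blocks containing its support. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\eta$, or on $(\epsilon,\delta)$. We choose $\gamma$ small in terms of these parameters and $\theta$, and choose $C$ last.

### 4.1 Long Blocks

The construction has two parts. The signal lies near a computable subspace whose dimension is polynomial in $n$ and independent of $d$. On any subspace that small, a semidefinite relaxation of sparsity is strong enough to locate it. The second part rests on the following inequality.

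**Lemma 3.** *Let $0<\kappa\le1/2$ and $d\ge(nR/\kappa)^{C_3}$, where $C_3$ is a large absolute constant. With probability at least $1-e^{-3n}$, every $Y\in\mathbb R^{N\times R}$ satisfies*

$$(1-2\kappa)\|Y\|_F^2\le\frac1\kappa\|AY\|_F^2+\frac1m\sum_{i=1}^n\|YP_i\|_F^2.\tag{3}$$

*Here $P_i$ is the orthogonal projection onto the row space of the block $Y_i\in\mathbb R^{d\times R}$.*

**Proof.** *Step 1: Fixed row spaces.* Fix matrices $E_i\in\mathbb R^{R\times r_i}$ with orthonormal columns, and put $P_i=E_iE_i^T$. Write $Y_i=W_iE_i^T$, so that $\|W\|_F=\|Y\|_F$. The map $\mathcal T:W\mapsto AY$ equals $\sum_jg_jB_j$. Here $j=(i,p,q)$ indexes the entries of $A$, and

$$B_jW=M^{-1/2}e_pe_q^TW_iE_i^T.$$

Direct summation gives $\sum_jB_j^*B_j=I$. It also shows that $\mathcal P=\sum_jB_jB_j^*$ is right multiplication by $m^{-1}\sum_iP_i$. Finally, $\mathcal R=\sum_jB_j^*\mathcal PB_j$ satisfies

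$$\langle W,\mathcal RW\rangle=\frac1m\sum_i\|YP_i\|_F^2.$$

*Step 2: The free model.* Realize $s_j=l_j+l_j^*$ on the full Fock space, where $l_j^*l_{j'}=\delta_{jj'}$. Then $\mathcal T_{\rm free}=U+V$, with $U=\sum_jB_j\otimes l_j$ and $V=\sum_jB_j\otimes l_j^*$. We have $U^*U=I$ and $U^*VV^*U=\mathcal R\otimes1$. The identity

$$\|w\|^2=\langle Uw,\mathcal T_{\rm free}w\rangle-\langle V^*Uw,w\rangle$$

therefore gives $\|w\|\le\|\mathcal T_{\rm free}w\|+\|(\mathcal R^{1/2}\otimes1)w\|$. Define

$$\mathcal S=\begin{pmatrix}\kappa^{-1/2}\mathcal T\\(1-\kappa)^{-1/2}\mathcal R^{1/2}\end{pmatrix},\qquad X=\begin{pmatrix}0&\mathcal S^*\\\mathcal S&I\end{pmatrix}.$$

Cauchy–Schwarz gives $\mathcal S_{\rm free}^*\mathcal S_{\rm free}\succeq I$. For $\lambda<1$, the operator $X-\lambda$ is invertible exactly when $\mathcal S^*\mathcal S+\lambda(1-\lambda)$ is, by the Schur complement. The same holds in the free model. Hence $X_{\rm free}$ has no spectrum in $(-\varphi,1)$, where $\varphi>0$ solves $\varphi(1+\varphi)=1$.

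*Step 3: Comparison.* The $B_j$ are orthogonal in the Frobenius inner product. In F4 we thus have $v^2\le2R/(\kappa M)$, $\sigma^2\le n/\kappa$, and dimension at most $3NR$. Take $t=d^{1/3}$ and recall that $M\ge d$. With probability at least $1-e^{-d^{2/3}}$, the spectral error is at most $\kappa/6$.

An eigenvalue $s^2$ of $\mathcal S^*\mathcal S$ gives an eigenvalue $\lambda\le0$ of $X$ with $\lambda(\lambda-1)=s^2$. It follows that $\lambda\le-\varphi+\kappa/6$, and hence $s^2\ge1-\kappa/2$.

*Step 4: All row spaces.* Since $\|A\|\le2\sqrt n$, changing each $E_i$ by $\zeta$ in operator norm changes $\mathcal S^*\mathcal S$ by at most an absolute constant times $n\zeta/\kappa$. Take $\zeta$ to be a small multiple of $\kappa^2/n$. A $\zeta$-net of all tuples $(E_i)$ has at most $(R+1)^n(3/\zeta)^{nR^2}$ elements. A union bound gives $\mathcal S^*\mathcal S\succeq(1-\kappa)I$ for all tuples. Multiplying by $1-\kappa$ yields (3). □

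Call a pair $(\mu,\Sigma)$ *admissible* if

$$\mu\mu^T\preceq\Sigma\preceq k\operatorname{Diag}(\Sigma).$$

This is a convex condition. By Cauchy–Schwarz, $(v,vv^T)$ is admissible for every $k$-sparse $v$.

**Lemma 4.** *Assume (3) with $\kappa=\eta/8$. Let $(\mu,\Sigma)$ be admissible with $\operatorname{rank}\Sigma\le R$, and put $\Gamma=\Sigma-\mu\mu^T$. Then*

$$\frac\eta4\operatorname{tr}\Gamma\le\|\Gamma\|+\frac8\eta\operatorname{tr}(A\Gamma A^T).\tag{4}$$

**Proof.** Write $\Gamma=YY^T$ with $Y\in\mathbb R^{N\times R}$, and put $Z=[\mu,Y]$. Let $Q_i$ project onto the row space of $Z_i$. With $\mathcal D=\operatorname{Diag}(\Sigma)$, we have $\sum_iQ_i=Z^T\mathcal D^\dagger Z$. This has the same non-zero eigenvalues as $\mathcal D^{\dagger/2}\Sigma\mathcal D^{\dagger/2}$, so $\sum_iQ_i\preceq kI$.

Delete the first row and column of $Q_i$ to obtain $Q_i'$. This is a positive semidefinite contraction whose range is the row space of $Y_i$. Hence $Q_i'\preceq P_i$, and

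$$\operatorname{tr}(P_i-Q_i')\le\operatorname{tr}Q_i-\operatorname{tr}Q_i'=(Q_i)_{11}.$$

Thus $\sum_iP_i$ is at most $kI$ plus a positive semidefinite matrix of trace at most $k$. Consequently $\sum_i\|YP_i\|_F^2\le k\operatorname{tr}\Gamma+k\|\Gamma\|$. Insert this in (3) and use $k/m\le1-\eta/2$. □

In words, if a low-rank admissible pair nearly fits the data, one direction carries a constant fraction of its variance.

**Proof of Proposition 1 in regime (a).** Use Lemma 2 with $\mathcal C=\mathbb R^N$, $p_0=x^0$, $p^*=x$ and $\beta=\gamma$. The candidate at a node $z$ is $z$ itself.

*Step 1: A small subspace.* Let $\Pi_i$ project onto block $i$. Define

$$V_0=\operatorname{span}\{\Pi_iz,\ \Pi_iA^Ty:\ i\le n\},\qquad V_{j+1}=V_j+\sum_i\Pi_iA^TAV_j.$$

Choose $q$ with $(1-a^2/4)^q\le\gamma$. The space $V=V_q$ is invariant under every $\Pi_i$ and has dimension at most $R=2n(n+1)^q$. Lemma 3 applies with this $R$ when $C$ is large.

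Suppose $\|z-x\|\le1$. Starting from $z_S$, perform $q$ steps of

$$v\mapsto v+\tfrac14\big(A^T(y-Av)\big)_S.$$

The result $\tilde x$ is $k$-sparse and lies in $V$. By (2), each step contracts the distance to the least squares solution on $S$ by a factor $1-a^2/4$. That solution is within $\gamma/a$ of $x$. Therefore

$$\|\tilde x-x\|\le2\gamma/a,\qquad\|A\tilde x-y\|\le5\gamma/a.$$

*Step 2: The tests.* For an admissible pair with range in $V$, put $H=\Gamma+(\mu-z)(\mu-z)^T$. Solve

$$\min\ \|H\|_F\quad\text{s.t.}\quad\operatorname{tr}(A\Gamma A^T)+\|A\mu-y\|^2\le(6\gamma/a)^2,\quad\theta^2/4\le\operatorname{tr}H\le4.\tag{5}$$

Both $H$ and the residual expression are affine in $(\mu,\Sigma)$, so this is a convex program. Put $h_0=\eta\theta^2/40$ and $J=\lceil32/h_0^2\rceil$. The tests are the top $J$ eigenvectors of the optimal $H$. If no feasible point is found, there are no tests.

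*Step 3: Correctness.* Suppose that $z$ is calibrated and $\|z-x\|>\theta$. Then $(\tilde x,\tilde x\tilde x^T)$ is feasible. By (4), every feasible point satisfies

$$\theta^2/4\le\operatorname{tr}\Gamma+\|\mu-z\|^2\le(5/\eta)\|H\|+O(\gamma^2),$$

so $\|H\|\ge h_0$. Put $h=\tilde x-z$. The optimal $H$ is the minimum-norm point of a convex set containing $hh^T$. Hence

$$h^THh\ge\|H\|_F^2\ge h_0^2.$$

On the other hand, $h$ has inner product $O(\gamma)$ with each test, and the remaining eigenvalues of $H$ are at most $4/J$. Since $\operatorname{tr}H\le4$ and $\|h\|\le2$, we get $h^THh\le O(\gamma^2)+16/J$. This is a contradiction for small $\gamma$.

*Step 4: Cost.* In the situation of Step 3, let $I_V$ project onto $V$. The pair $(\tilde x,\tilde x\tilde x^T+\zeta I_V)$ is strictly feasible for an inverse polynomial $\zeta$, because $k\ge2$. The feasible set therefore has inner and outer radii whose ratio is polynomial in $N$, $\|y\|$ and $\|z\|$. In polynomial time, the ellipsoid method finds a feasible point whose value of $\|H\|_F^2$ is within $\gamma^2$ of the optimum. Its matrix $H$ is within $\gamma$ of the optimal one. This changes $h^THh$ by at most $4\gamma$, so the contradiction persists. □

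### 4.2 Constant Block Length and Dense Supports

For constant $d$, the space $V$ is too large for Lemma 3. We use instead the fact that an adversarial choice of one direction per block can spoil only boundedly many dimensions.

In regimes (b) and (c), F1 gives $\|A\|,\|A^\dagger\|=O(1)$ with probability at least $1-e^{-4n}$. The projection $x'$ of $x$ onto $\{z:Az=y\}$ then satisfies $\|x'-x\|=O(\gamma)$. Given unit vectors $b_i\in\mathbb R^d$, write $v_i=v_i^\parallel+v_i^\perp$ for the components along and orthogonal to $b_i$.

**Lemma 5.** *For each $\gamma>0$ there is a constant $J$ such that the following holds for large $d$, with probability at least $1-e^{-4n}$. Let $(E,\ell)$ be $(K,m)$ or $(K^\perp,n-m)$.*

*i) Every $v\in E$ satisfies $\|v\|_{2,1}^2\ge(1-\gamma)\ell\|v\|^2$.*

*ii) For all unit vectors $b_i$ and all $p\in[\gamma,2]^n$, there is a subspace of codimension at most $J$ in $E$ on which*

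$$\sum_i\frac{|v_i^\perp|^2}{p_i}\ge\Big(\frac{\ell}{\sum_ip_i}-\gamma\Big)\|v\|^2.$$

**Proof.** First fix the $b_i$. For a unit vector $v$ and a standard Gaussian $g$,

$$\langle g,v\rangle\le\sqrt d\sum_i|v_i^\perp|+\Big(\sum_i(|g_i|-\sqrt d)^2\Big)^{1/2}+\Big(\sum_i\langle g_i,b_i\rangle^2\Big)^{1/2}.$$

The last two terms have total expectation at most $3\sqrt n$. The subspace $E$ is uniformly random of codimension $\ell d$, and $\ell=\Omega(n)$. By F2, except with probability exponentially small in $N$,

$$\Big(\sum_i|v_i^\perp|\Big)^2\ge(1-\gamma^2/8)\,\ell\|v\|^2\qquad(v\in E).$$

This proves i).

Now fix $p$ as well. Let $Q$ be the quadratic form on the left in ii), and put $t=\ell/\sum_ip_i$. Both $\|Q\|$ and $t$ are at most $1/\gamma$. By the last display and Cauchy–Schwarz, the smallest eigenvalue of $Q|_E$ has expectation at least $t-\gamma/4$.

Write $E$ as a Haar rotation of a fixed subspace. By the Hoffman–Wielandt inequality, the average of the $J$ smallest eigenvalues is a $2/(\gamma\sqrt J)$-Lipschitz function of the rotation. By F3, the $J$-th smallest eigenvalue is below $t-\gamma/2$ with probability at most $\exp(-c_0\gamma^4JN/64)$.

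A net of the parameters $(p,b)$ that approximates both $Q$ and $t$ within $\gamma/4$ has size $e^{C(\gamma)N}$. A large constant $J$ and a union bound prove ii). □

**Proof of Proposition 1 in regime (b).** Use Lemma 2 with $\mathcal C=\{z:Az=y\}$, $p^*=x'$ and $\beta=\gamma/J$. The root is the projection of $x^0$ onto $\mathcal C$, and the candidate at $z$ is $z$.

Put $b_i=z_i/|z_i|$, with an arbitrary unit vector when $z_i=0$. The tests are $b/\sqrt n$ and the top $J$ eigenvectors of the form $\|v^\parallel\|^2$ on $K$. By Lemma 5 ii) with $p_i=1$, all other eigenvalues are at most $1-\delta+\gamma$.

Suppose that $z$ is calibrated and $\|z-x'\|\ge\theta/2$. Put $h=(z-x')/\|z-x'\|$ and $g_i=\langle b_i,h_i\rangle$. Let $o(1)$ denote errors that vanish as $\gamma\to0$ and $n\to\infty$. Calibration gives

$$\sum_ig_i=o(1)\sqrt n,\qquad\sum_ig_i^2\le1-\delta+o(1).$$

Let $t=\|h_{S^c}\|_{2,1}/\sqrt n$. We have $\langle b_i,z_i-x_i'\rangle\ge|z_i-x_i'|-2|x_i'|$ and $\|x'_{S^c}\|=O(\gamma)$. Therefore the $g_i$ sum to $(t+o(1))\sqrt n$ on $S^c$, and to $-(t+o(1))\sqrt n$ on $S$. Cauchy–Schwarz on these two sets gives

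$$t^2\le\epsilon(1-\epsilon)(1-\delta)+o(1).$$

Write $k/n=\sin^2\phi$, $\delta=\sin^2\vartheta$ and $t=\cos\phi\sin\psi$, with all angles in $[0,\pi/2]$. The last bound says that $\sin\psi\le\sin\phi\cos\vartheta+o(1)$.

Also $\|h_{S^c}\|\ge\sin\psi$, so $\|h_S\|_{2,1}\le\sqrt n\sin\phi\cos\psi$. Lemma 5 i) now gives $\sin\vartheta\le\sin(\phi+\psi)+o(1)$, and hence $\psi\ge\vartheta-\phi-o(1)$.

The two bounds on $\psi$ imply $\tan\vartheta\le2\tan\phi+o(1)$. Equivalently, $\delta\le4\epsilon/(1+3\epsilon)+o(1)$, a contradiction. Thus $\|z-x\|\le\theta$. □

### 4.3 Constant Block Length and Three Measurements per Non-Zero Entry

Here the tree searches for the support rather than the signal. Each node gives weights on the blocks, and its candidate is a weighted least squares solution. We first study the norm that such weights induce.

Fix $\omega>0$ with $3(\epsilon+3\omega)<\delta$. Consider weights

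$$\pi\in[\omega,1]^n,\qquad m\le\sum_i\pi_i\le m+\gamma n.\tag{6}$$

Put $D_i=(1-\pi_i)/\pi_i$ and $F=\{i:\pi_i<1\}$. Define a seminorm by

$$[v]^2=\min_{q\in K}\sum_iD_i|v_i+q_i|^2.\tag{7}$$

It vanishes on $K$ and on vectors supported outside $F$.

**Lemma 6.** *On the event of Lemma 5, the following hold for all weights (6).*

*i) Every $q\in K$ satisfies $\sum_iD_i|q_i|^2=\Omega(\|q\|^2)$.*

*ii) For any unit vectors $b_i$, let $G$ be the matrix of the form*

$$\alpha\mapsto\big[(\alpha_ib_i)_{i\in F}\big]^2-\sum_{i\in F}(1-\pi_i)\alpha_i^2.$$

*Then $\|G\|=O(1)$, and all but $2J$ eigenvalues of $G$ have modulus $O(\gamma)$.*

*iii) Let $\sqrt\omega\le\sigma\le3/5$ and $\nu_i^\pm=(1-\pi_i)/(1\pm\sigma\pi_i)$. Suppose $T\subset F$ satisfies $\sum_i\nu_i^\pm(1_T(i)-\sigma^2\pi_i)=O(\gamma n)$ for both signs. Then every $v$ supported on $T$ satisfies*

$$(1-\sigma)^2\sum_i\nu_i^-|v_i|^2-O(\gamma)\|v\|^2\le[v]^2\le(1+\sigma)^2\sum_i\nu_i^+|v_i|^2+O(\gamma)\|v\|^2.$$

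**Proof.** Lemma 5 i) and Cauchy–Schwarz give

$$\sum_i\frac{|u_i|^2}{p_i}\ge\frac{(1-\gamma)\ell}{\sum_ip_i}\|u\|^2\qquad(u\in E),\tag{8}$$

for positive weights $p_i$ on any set containing the support of $u$.

*i)* Take $p_i=1/(1+2D_i)\le\pi_i-\pi_i(1-\pi_i)/2$. By (6), $\sum_ip_i\le m-\Omega(n)$. Then (8) on $K$ proves the claim.

It follows that the minimizer $q$ in (7) is unique, is linear in $v$, and has norm $O(\|v\|)$. Put $\lambda_i=D_i(v_i+q_i)$. By optimality $\lambda\in K^\perp$. Moreover $\lambda$ is supported on $F$, has norm $O(\|v\|)$, and satisfies

$$[v]^2=\langle\lambda,v\rangle=\sum_F|\lambda_i|^2/D_i.\tag{9}$$

Below we normalize $\|v\|=1$.

*ii)* The bound on $\|G\|$ follows from $D_i\le1/\omega$. Let $v_i=\alpha_ib_i$, and apply Lemma 5 ii) to $q$ with $p=\pi$. For $\alpha$ in a subspace of codimension at most $J$, it gives $\sum_iD_i|q_i^\perp|^2\ge\|q^\parallel\|^2-O(\gamma)$. Hence

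$$[v]^2\ge\sum_i\big(D_i|v_i+q_i^\parallel|^2+|q_i^\parallel|^2\big)-O(\gamma)\ge\sum_i(1-\pi_i)|v_i|^2-O(\gamma).$$

Next apply it to $\lambda$ with $p_i=1-\pi_i+\gamma$. On another subspace of codimension at most $J$, it gives $\sum_F|\lambda_i^\perp|^2/D_i\ge\|\lambda^\parallel\|^2-O(\gamma)$. By (9), $\sum_F|\lambda_i^\parallel|^2/(1-\pi_i)\le[v]^2+O(\gamma)$. Thus

$$2[v]^2=2\langle\lambda^\parallel,v\rangle\le[v]^2+\sum_i(1-\pi_i)|v_i|^2+O(\gamma).$$

The min–max principle completes this part.

*iii)* The hypothesis gives $\sum_i\nu_i^\pm(1\pm1_T(i)/\sigma)=n-m+O(\gamma n)$. For either sign, writing $\rho=1\pm\sigma$ and $\nu=\nu^\pm$, we have $D_i=\rho\nu_i/(1-\nu_i)$.

For the lower bound take the minus sign. Apply (8) to $q$ with $p_i=1-\nu_i(1-1_T(i)/\sigma)>0$. These weights sum to $m+O(\gamma n)$. Subtracting $\|q\|^2$ and multiplying by $\rho$ gives

$$\sum_{T^c}D_i|q_i|^2\ge\sum_TD_i'|q_i|^2-O(\gamma),\qquad D_i'=\frac{\rho^2\nu_i}{\sigma+\rho\nu_i}.$$

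Since $1/D_i+1/D_i'=1/(\rho^2\nu_i)$, we have $D_i|v_i+q_i|^2+D_i'|q_i|^2\ge\rho^2\nu_i|v_i|^2$ on $T$. Summing proves the lower bound.

For the upper bound take the plus sign. Apply (8) to $\lambda$ with $p_i=\nu_i(1+1_T(i)/\sigma)$ on $F$. Here

$$\frac1{p_i}-1=\frac\rho{D_i}-\frac{1_T(i)}{\rho\nu_i}.$$

Hence $\sum_T|\lambda_i|^2/(\rho^2\nu_i)\le[v]^2+O(\gamma)$. It follows that

$$2[v]^2=2\langle\lambda,v\rangle\le[v]^2+\rho^2\sum_i\nu_i|v_i|^2+O(\gamma).\qquad□$$

**Proof of Proposition 1 in regime (c).**

*Step 1: A bounded signal.* At most $\omega n$ blocks outside $S$ have $|x_i^0|>(\omega n)^{-1/2}$. Subtract all blocks of $x^0$ above this level from $x$, adjust $y$ accordingly, and add them back to each candidate at the end. We may then assume $|S|\le k+\omega n$ and $\|x\|,\|y\|=O(1)$. If the adjusted $y$ exceeds this bound, no signal $x$ exists and nothing is returned.

Use Lemma 2 with $p_0=0$, $p^*=1_S/\sqrt n$, $\beta=\gamma^3/J$ and

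$$\mathcal C=\Big\{p:\ \sqrt n\,p\in[0,1]^n,\ \sqrt n\sum_ip_i\le k+\omega n\Big\}.$$

At a node $p$, put $w_i=\omega+(1-\omega)\sqrt n\,p_i$. By continuity there is a number $c$ for which $\pi_i=\min(1,w_i/c)$ sums to $m$. It satisfies

$$\omega\le c\le(k+2\omega n)/m\le1/3-\omega.$$

Put $\sigma=\sqrt c$.

*Step 2: The candidate.* Let $z^{(0)}$ minimize $\sum_iD_i|z_i|^2$ subject to $Az=y$. Given $z^{(j)}$, raise $\pi_i$ to 1 wherever $|z_i^{(j)}|>\gamma^{-2}n^{-1/2}$, and let $z^{(j+1)}$ be the new minimizer. Do this $\lceil\gamma^{-2}\rceil$ times.

While (6) holds, Lemma 6 i) gives $\|z^{(j)}\|=O(1)$. Each round therefore changes $O(\gamma^4n)$ weights, so (6) holds throughout. The minimum value starts at $O(1)$ and falls by $\Omega(\|z^{(j)}-z^{(j+1)}\|^2)$ in each round. Hence the closest consecutive pair is at distance $O(\gamma)$.

The candidate $z$ is the second member of that pair, and $\pi$ now denotes its weights. On $F$ we have $w_i=c\pi_i$. Also, the numbers $\zeta_i=\min(|z_i|,\gamma^{-2}n^{-1/2})$ satisfy

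$$\sum_F(|z_i|-\zeta_i)^2=O(\gamma^2).\tag{10}$$

*Step 3: The tests.* Let $b_i$ be the direction of $z_i$. Let $e^1,\dots,e^{2J}$ be the eigenvectors of $G$ whose eigenvalues have the largest moduli. The tests are the normalizations of the following vectors, extended by zero outside $F$:

$$(\nu_i^\pm/n),\qquad(D_i\zeta_i^2),\qquad(D_i\zeta_i^2/w_i),\qquad(e_i^l\zeta_i/w_i)\quad(l\le2J).\tag{11}$$

Zero vectors are omitted. Each vector $f$ in (11) has norm $O(\gamma^{-2}n^{-1/2})$.

Suppose the node is calibrated. For the analysis, add each block to $S$ independently with probability $\omega$, and let $s$ be the indicator of the enlarged set. Then $\mathbb E(s-w)=(1-\omega)(1_S-\sqrt n\,p)$. By calibration and Chebyshev's inequality, for large $n$ some outcome satisfies

$$\langle f,s-w\rangle=O(\gamma/J)\qquad\text{for every $f$ in (11)}.\tag{12}$$

Fix this outcome and put $T=\{i\in F:s_i=1\}$. Then $x_F$ is supported on $T$, and Lemma 6 iii) applies to $T$.

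*Step 4: Two vectors on the same support.* Write $\approx$ for equality up to $O(\gamma)$. On $F$, define

$$g_i=s_iz_i/w_i,\qquad\xi_i=g_i-z_i,\qquad\mu_i=D_i|z_i|^2.$$

Put $\Phi=\sum_i\mu_i=[z]^2$ and $\Psi=\sum_iw_i\mu_i$. By (10) and (12),

$$\sum_is_i\mu_i/w_i\approx\Phi,\qquad\sum_is_i\mu_i\approx\Psi.$$

The vector $u=(D_iz_i)$ lies in $K^\perp$, so $\langle u,x\rangle\approx\Phi$. On $T$ we have $(1-\pi_i)g_i=u_i/c$. Hence

$$\sum_T(1-\pi_i)\langle x_i,g_i\rangle\approx\sum_T(1-\pi_i)|g_i|^2\approx\frac\Phi c,\qquad\sum_Tw_i(1-\pi_i)|g_i|^2\approx\frac\Psi c.\tag{13}$$

Write $\xi_i=\alpha_ib_i$. Then $\|\alpha\|=O(1)$. By (10) and (12), the projection of $\alpha$ onto the span of the $e^l$ has norm $O(\gamma)$. Lemma 6 ii) gives

$$[\xi]^2\approx\sum_F(1-\pi_i)\alpha_i^2=\frac1c\sum_F\Big(\frac{s_i}{w_i}-2s_i+w_i\Big)\mu_i\approx\frac{\Phi-\Psi}c.$$

The inner product of $z$ and $\xi$ associated with (7) is $\langle u,\xi\rangle\approx0$. Also $[x_F-z]=O(\gamma)$. Thus, for bounded $t$,

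$$[x_F-tg]^2\approx(1-t)^2\Phi+t^2(\Phi-\Psi)/c.\tag{14}$$

*Step 5: The constant 3.* Put $t_\pm=c/(1\pm\sigma)^2$ and $\Delta=t_--t_+$. Then

$$\Delta=\frac{4c\sigma}{(1-c)^2},\qquad t_++t_-=\frac{2c(1+c)}{(1-c)^2},\qquad t_+t_-=\frac{c^2}{(1-c)^2}.$$

Define

$$\mathcal Q=\frac{[x_F-t_+g]^2}{(1-\sigma)^2}-\frac{[x_F-t_-g]^2}{(1+\sigma)^2},\qquad\mathcal E=\frac\Delta c\cdot\frac{(1-3c)\Phi+c\Psi}{(1-c)^2}.$$

Substituting (14) gives $\mathcal Q\approx\mathcal E$.

We now bound $\mathcal Q$ from below. For vectors $v,v'$ and $0\le\chi<1$, Cauchy–Schwarz gives

$$\frac{|v|^2}{1-\chi}-\frac{|v'|^2}{1+\chi}=|v|^2-|v'|^2+\chi\Big(\frac{|v|^2}{1-\chi}+\frac{|v'|^2}{1+\chi}\Big)\ge|v|^2-|v'|^2+\frac\chi2|v-v'|^2.$$

Apply the lower bound of Lemma 6 iii) to the first term of $\mathcal Q$ and the upper bound to the second. Then use the last inequality in each block, with $\chi=\sigma\pi_i=w_i/\sigma$. By (13),

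$$\mathcal Q\ge\frac\Delta c\,(2-t_+-t_-)\Phi+\frac{\Delta^2}{2\sigma c}\Psi-O(\gamma)=2\mathcal E-O(\gamma).$$

Therefore $\mathcal E=O(\gamma)$. Since $1-3c\ge3\omega$ and $\Psi\ge0$, it follows that $\Phi=O(\gamma)$.

Finally, Lemma 6 iii) with $v=x_F$ gives $\sum_iD_i|x_i|^2=O(\gamma)$. Hence $\sum_iD_i|z_i-x_i'|^2=O(\gamma)$. Since $z-x'\in K$, Lemma 6 i) yields $\|z-x\|=O(\sqrt\gamma)\le\theta$. □

## 5 Comparison With Surrogate Functions

This section records two standard types of argument that place Theorem 1 relative to the surrogates. Let $k=\lfloor\epsilon n\rfloor$ and $M=\lceil\delta N\rceil$, with $\epsilon<1/2$ and $\epsilon<\delta<1$.

### 5.1 The Convex Surrogate

If $\delta<4\epsilon(1-\epsilon)$, then $\ell_{2,1}$ minimization fails on some $k$-sparse signal with probability tending to one, for every block length.

To see this, fix a set $S$ of $k$ blocks and write $\epsilon=\sin^2\phi$ and $\delta=\sin^2\vartheta$. By Wachter's law for principal angles [21], the smallest angle between $K$ and the vectors supported on $S$ is at most $\vartheta-\phi+o(1)$. Let $h\in K$ attain it. By rotation invariance, $h_S$ and $h_{S^c}$ have uniformly distributed directions. The law of large numbers gives

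$$\frac{\|h_S\|_{2,1}}{\|h_{S^c}\|_{2,1}}\ge\frac{\tan\phi}{\tan(\vartheta-\phi)}-o(1)>1,$$

because $\vartheta<2\phi$. Thus $-h_{S^c}$ has the same measurements as $h_S$ and a smaller norm. Both thresholds in Corollary 1, for long and for constant block length, are strictly below $4\epsilon(1-\epsilon)$.

### 5.2 Non-Convex Surrogates

Consider the surrogate $\sum_i|z_i|^p$ with $0<p<1$, which belongs to the family in [1]. Suppose that $\delta>4^{1/(2-p)}\epsilon$ and that $d$ is large. Then every $k$-sparse $x$ is its unique global minimizer subject to $Az=Ax$.

Otherwise some non-zero $h\in K$ has at least half of $\sum_i|h_i|^p$ on $k$ blocks. Normalize $\|h\|^2=k$. Hölder's inequality gives $\sum_i|h_i|^p\le2k$, and then $\|h\|_{2,1}\le2^{1/(2-p)}k$. This contradicts Lemma 5 i).

Wherever this condition and Theorem 1 both hold, Corollary 1 computes the global minimizer of the non-convex surrogate in polynomial time, for all $k$-sparse inputs. For each $p<1$ this includes a range of measurement ratios in which the convex surrogate fails, once $\epsilon$ is small enough.

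## 6 Conclusion

For Gaussian measurements, the gap between $\ell_{2,1}$ and $\ell_{2,0}$ minimization can be closed in polynomial time when the blocks are polynomially long. It can also be closed at constant block length when more than a third of the blocks are active. At every proportional sparsity, slightly more than three measurements per non-zero entry suffice with constant block length.

The constants and the exponent in regime (a) are large, so the algorithm is not a practical replacement for the solvers of [1]. The proofs use a fully Gaussian matrix and do not cover one design shared by several tasks. We also do not prove that 3 is optimal for constant block length. Whether it is a computational threshold for very sparse signals remains open.

## References

[1] X. Zhang, J. Zheng, D. Wang, G. Tang, Z. Zhou, and Z. Lin, "Structured sparsity optimization with non-convex surrogates of $\ell_{2,0}$-norm: A unified algorithmic framework," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2023, doi: 10.1109/TPAMI.2022.3213716.

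[2] M. Stojnic, F. Parvaresh, and B. Hassibi, "On the reconstruction of block-sparse signals with an optimal number of measurements," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[3] M. Stojnic, "Block-length dependent thresholds in block-sparse compressed sensing," 2009, arXiv:0907.3679.

[4] Y. Wang, J. Wang, and Z. Xu, "On recovery of block-sparse signals via mixed $\ell_2/\ell_q$ $(0<q\le1)$ norm minimization," *EURASIP J. Adv. Signal Process.*, art. 76, 2013.

[5] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] A. Dey and D. Donoho, "Optimal vector compressed sensing using James Stein shrinkage," 2025, arXiv:2505.00326.

[7] M. Akçakaya and V. Tarokh, "A frame construction and a universal distortion bound for sparse representations," *IEEE Trans. Signal Process.*, vol. 56, 2008.

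[8] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," 2011, arXiv:1111.1396.

[9] V. Guruswami and S. Kopparty, "Explicit subspace designs," *Combinatorica*, vol. 36, 2016.

[10] S. Kopparty, N. Ron-Zewi, S. Saraf, and M. Wootters, "Improved list decoding of folded Reed–Solomon and multiplicity codes," *SIAM J. Comput.*, vol. 52, 2023.

[11] U. Haagerup and S. Thorbjørnsen, "Random matrices and K-theory for exact $C^*$-algebras," *Doc. Math.*, vol. 4, 1999.

[12] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

[13] S. Karmalkar, A. R. Klivans, and P. K. Kothari, "List-decodable linear regression," 2019, arXiv:1905.05679.

[14] P. Raghavendra and M. Yau, "List decodable learning via sum of squares," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2020.

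[15] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[16] F. G. Jeronimo, S. Srivastava, and M. Tulsiani, "Near-linear time decoding of Ta-Shma's codes via splittable regularity," in *Proc. ACM Symp. Theory Comput.*, 2021.

[17] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[19] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1317, 1988.

[20] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[21] K. W. Wachter, "The limiting empirical measure of multiple discriminant ratios," *Ann. Statist.*, vol. 8, 1980.
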